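\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Cx}{\mathbb C}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\begin{document}

\title{Label-Free Wi-Fi CSI-based Crowd Counting from Federated Prototypes: Matching Quasi-Polynomial Bounds Under Independent Scattering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wi-Fi channel state information (CSI) can reveal how many people are in a room, but accurate counters usually need labeled data from that room. Federated methods such as FedAPA exchange class prototypes between sites to reduce this need. This paper determines how well a site with no labels can count. We use an independent-scattering model: each of at most $N$ people adds a bounded response with uniform phase to a known noisy background, and the site records independent samples of one fixed crowd. The site's response law is within Wasserstein distance $\delta$ of a reference known to the federation, each person's law is within $\rho\le\delta$ of the site's, and $\delta$ is below a constant independent of $N$. No parametric form is assumed. We show that the count is given by a winding number, so it is identifiable for every crowd size, and that the minimax number of samples for exact counting is
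\[
N^{(1+o(1))\,\log(N\delta)/\log\log\min\{N\delta,\,1/\rho\}}
\qquad\text{as }\min\{N\delta,1/\rho\}\to\infty .
\]
It is $N^{\Theta(\log N)}$ for fixed $\rho>0$, and it is polynomial if and only if $\delta=O(1/N)$. The upper bound uses one amplitude per sample and a prototype of $\lceil\log_2(1/\delta)\rceil$ numbers. The lower bound holds for every estimator, even one that has the full complex CSI and the exact reference law.
\end{abstract}

\section{Introduction}
\IEEEPARstart{P}{eople} who move through a room disturb its Wi-Fi channel, and the resulting fluctuations of channel state information (CSI) can be used to count them without cameras or wearables. The main obstacle to deployment is that the relation between fluctuations and occupancy changes from site to site. Hou et al.~\cite{dasecount}, for example, report that accuracy falls from 99\% to 12\% when a model is moved from an office to a conference room.

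Federated learning (FL) lets sites pool what they know. In FedAPA, Guo, Mao, and Ho~\cite{fedapa} have clients exchange class prototypes, weight peers by similarity, and obtain large empirical gains with little communication. Their analysis bounds the gradient norm of each client's training loss. It does not address the counting error, and every client still needs labels. They name label scarcity and test-time changes of the environment as open directions. Behind both lies a question that does not depend on any algorithm: \emph{if the federation knows a similar site perfectly, can a new site count its occupants without labels, and how much CSI does that take?}

The obvious method divides the scattered power by the power of one person at the peer site. A relative mismatch $\delta$ then causes an error of order $N\delta$ in a crowd of size $N$. It is not clear that anything better is possible. A crowd of slightly stronger reflectors resembles a larger crowd of slightly weaker ones, and by the central limit theorem both produce almost Gaussian CSI. If every person has their own unknown response law, even identifiability is in doubt.

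We answer the question for the classical model in which people scatter independently and additively, with bounded responses and uniform phases. The starting point is that the moment generating function of a bounded response has complex zeros. A small change of room or person moves these zeros but does not change how many lie inside a suitable circle. Generating functions multiply over people, so the number of zeros is an exact multiple of the count. The work lies in finding how many samples it takes to read this integer. The contributions are as follows.
\begin{itemize}
\item We give a label-free estimator that uses a short moment prototype from the federation and the amplitude of a single CSI entry. If the site mismatch $\delta$ and the person-to-person variation $\rho\le\delta$ are below a constant, then with enough samples it counts crowds of every size exactly with high probability (Theorem~\ref{thm:upper}).
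\item We prove a converse for every estimator and every nonzero reference law, by constructing crowds of different sizes whose CSI cumulants agree exactly to high order (Theorem~\ref{thm:lower}).
\item The two bounds determine the exponent of the sample complexity, including its leading constant when $N\delta\to\infty$ and $\rho\to0$. For fixed small $\delta$, exact counting takes $N^{(1+o(1))\log N/\log\log N}$ samples if people are statistically identical, and $N^{\Theta(\log N)}$ if $\rho>0$ is fixed. With polynomially many samples and large $N\delta$, the worst-case mean absolute error (MAE) of every method is at least of order $N\delta$ (Theorem~\ref{thm:main}).
\item We show that the phenomenon is not confined to small heterogeneity. If each person's amplitude stays in a known 6~dB range, with otherwise arbitrary laws, the count is identifiable and costs $N^{\Theta(\log N)}$ samples (Theorem~\ref{thm:sixdb}).
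\end{itemize}

\begin{table}[t]
\centering
\caption{Main notation.}
\begin{tabular}{@{}ll@{}}
\toprule
\textbf{Symbol} & \textbf{Meaning}\\
\midrule
$n,\ N$ & Number of people; known upper bound on it.\\
$K,\ D$ & Number of CSI samples; highest cumulant order used.\\
$\mu_0,\ \mu,\ \mu_j$ & Response law of the reference; of the new site; of person $j$.\\
$\delta,\ \rho,\ \ell$ & Site mismatch; person-to-person variation; $\ell=\log(1/\rho)$.\\
$M_\nu,\ \psi_\nu$ & Scalar moment generating function of a law $\nu$; $\psi_\nu=M_\nu'/M_\nu$.\\
$\Psi$ & Sum of $\psi_{\mu_j}$ over the crowd.\\
$K^\star,\ \mathcal E(K)$ & Minimax sample size for exact counting; minimax MAE.\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:model} sets up the problem. Section~\ref{sec:method} describes the estimator, and Section~\ref{sec:analysis} states the guarantees. Sections~\ref{sec:discussion} and~\ref{sec:conclusion} cover limitations and conclude. The proofs are in the appendices.

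\section{Related Works}\label{sec:related}

\subsection{Wi-Fi-based Crowd Counting}
Sums of randomly phased contributions are a standard model of scattering~\cite{jakeman}. Depatla et al.~\cite{depatla} combine such a model with line-of-sight blocking, and count people by fitting a parametric amplitude distribution. Theirs is the closest sensing work to ours. Counts of unresolved populations can also be obtained by dividing power by a mean cross section~\cite{azimi}, and the number of frames needed to separate unresolved scenes is studied in~\cite{speckle}. Learned systems handle new rooms through few-shot learning~\cite{dasecount}, adapters~\cite{custance}, or unsupervised adaptation~\cite{radwan}. We ask what is possible when the response laws are neither calibrated nor parametric.

\subsection{Collaborative and Prototype-based Sensing}
WiFederated~\cite{wifed} trains a shared model and tunes it at each site. FedProto~\cite{fedproto} replaces model exchange by class means of embeddings, and FedAPA~\cite{fedapa} personalizes their aggregation. The guarantees in~\cite{fedproto,fedapa} concern optimization. Ours concern the count itself, and the converse does not depend on the architecture, the loss, or the protocol.

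\subsection{Estimating the Number of Summands}
The closest statistical problem is to estimate $n$ from binomial observations with unknown success probability~\cite{hall}. There, polynomially many samples identify $n$ even in the Poisson regime~\cite{schneider}. Work on grouped data estimates the summand law when $n$ is known~\cite{duval}. Work on learning sums estimates the law of the sum without recovering $n$~\cite{dks}. To our knowledge, the sample complexity of recovering $n$ for unknown, nonparametric, and possibly different summands has not been determined.

Our proofs borrow several ideas. Zeros are counted by contour integrals in~\cite{delves}, and truncation with a prescribed denominator is a Pad\'e-type approximation~\cite{brezinski}. Zero-free regions control cumulants in~\cite{michelen} and give quasi-polynomial algorithms in~\cite{barvinok}. The converse follows the moment-matching method~\cite{lepski} and its dual form~\cite{pw}. As in multi-reference alignment~\cite{bandeira}, the first unmatched moment sets the sample cost. We also use iterated-convolution cutoffs~\cite{hormander}, bases of nearly maximal determinant~\cite{ak}, and the tilting method of Richter's local limit theorem~\cite{richter}.

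\section{Preliminaries and Problem Statement}\label{sec:model}

\subsection{Wi-Fi CSI}
A CSI sample is a complex array indexed by antennas, packets, and subcarriers. We flatten it into $\mathbf h\in\Cx^d$, so a sample may be a whole time window, with $d$ fixed. With $n$ people present,
\begin{equation}\label{eq:model}
\mathbf h=\mathbf h_0+\sum_{j=1}^nX_j+Z,
\end{equation}
where $\mathbf h_0$ is the static channel, $Z\sim\mathcal{CN}(0,\sigma^2I)$ is noise, and $X_j\sim\mu_j$ is the response of person $j$. Let $\cP$ be the set of probability laws on the closed unit ball of $\Cx^d$ that are invariant under every phase rotation $x\mapsto e^{\ii\theta}x$. Invariance models the fact that a moving person's path length varies over many wavelengths. A \emph{crowd} is a list $(\mu_1,\dots,\mu_n)$ of laws in $\cP$. A superscript $(1)$ denotes the first entry of a vector.

\subsection{Federated Counting at an Unlabeled Site}
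We grant the federation exact knowledge of a reference law $\mu_0\in\cP$, such as the single-person law at the most similar peer. Let $W_1$ be the 1-Wasserstein distance. The class $\cF=\cF(N,\delta,\rho)$ consists of all crowds with $0\le n\le N$ for which some \emph{site law} $\mu\in\cP$ satisfies
\begin{equation}\label{eq:class}
W_1(\mu,\mu_0)\le\delta,\qquad W_1(\mu_j,\mu)\le\rho\quad(1\le j\le n).
\end{equation}
The case $\rho=0$ describes statistically identical people.

The site records $K$ independent samples of one crowd. An estimator $\hat n$ may be randomized and may depend on $\mu_0,\mathbf h_0,\sigma,N,\delta,\rho$. Peer data that do not depend on the new site's crowd act only as randomization, so any amount of such data is covered. We study
\begin{align}
\mathcal E(K)&=\inf_{\hat n}\sup_{\cF}\E|\hat n-n|,\\
K^\star&=\min\bigl\{K:\text{some }\hat n\text{ has }\Pr(\hat n=n)\ge3/4\text{ on all of }\cF\bigr\}.
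\end{align}

\section{Counting from a Moment Prototype}\label{sec:method}

\subsection{Moments as prototypes}
For $X\sim\nu\in\cP$, let $\xi=\re X^{(1)}$. This variable is symmetric and lies in $[-1,1]$. Define
\[
m_k(\nu)=\E\xi^k,\qquad M_\nu(z)=\E e^{z\xi},\qquad \psi_\nu=M_\nu'/M_\nu .
\]
The client draws an independent uniform angle $\theta$ and forms $U=|\mathbf h^{(1)}|\cos\theta$, which has the law of $\re(e^{\ii\theta}\mathbf h^{(1)})$. Given $\theta$, the rotated responses and noise have their original joint law. For independent terms in~\eqref{eq:model}, it follows that
\begin{equation}\label{eq:product}
L(z):=\E e^{zU}=L_{\mathrm{bg}}(z)\prod_{j=1}^nM_{\mu_j}(z),
\end{equation}
where $L_{\mathrm{bg}}$ is the known generating function of $|\mathbf h_0^{(1)}|\cos\theta+\re Z^{(1)}$.

The server sends a prototype $\mathbf p=(p_1,\dots,p_{k_0})$ with
\begin{equation}\label{eq:proto}
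k_0=\lceil\log_2(1/\delta)\rceil,\qquad |p_k-m_k(\mu_0)|\le\delta .
\end{equation}
By~\eqref{eq:product}, the moments $m_1(\mu_0),\dots,m_{k_0}(\mu_0)$ are determined by the reference site's class means of the embedding $(U,\dots,U^{k_0})$ for the labels $0$ and $1$. We compare laws through the pseudometric
\begin{equation}
\dist(\nu,\tilde\nu)=\sup_{k\ge1}2^{1-k}|m_k(\nu)-m_k(\tilde\nu)|\le W_1(\nu,\tilde\nu).
\end{equation}
The inequality holds because $x^k$ is $k$-Lipschitz on $[-1,1]$ and $k\le2^{k-1}$.

\subsection{The count as a winding number}
By~\eqref{eq:product}, the amplitude law determines the meromorphic function
\[
\Psi=\frac{L'}{L}-\frac{L_{\mathrm{bg}}'}{L_{\mathrm{bg}}}=\sum_{j=1}^n\psi_{\mu_j}.
\]
Lemma~\ref{lem:zeros} provides a circle $\gamma$ inside which $M_\nu$ has the same number $q\ge1$ of zeros for every $\nu$ near $\mu_0$. The argument principle then gives
\begin{equation}\label{eq:winding}
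n=\frac1{2\pi\ii q}\oint_\gamma\Psi(z)\,dz .
\end{equation}
Each person contributes exactly one, so the mismatches do not add up. Evaluating~\eqref{eq:winding} directly is too costly, because $L$ can be exponentially small on $\gamma$. We use only the first Taylor coefficients of $\Psi$ at the origin, which are rescaled cumulants.

\subsection{Local estimation}
For a power series $f=\sum_kf_kz^k$, put $\|f\|_D=\sum_{k<D}|f_k|$. Let $\cG$ be the set of crowds of size at most $N$ for which some $\mu\in\cP$ satisfies
\begin{equation}\label{eq:cand}
|m_k(\mu)-p_k|\le2^k\delta\quad(k\le k_0),\qquad \dist(\mu_j,\mu)\le\rho\quad\text{for all }j .
\end{equation}
Then $\cF\subset\cG$. Every $\mu$ in~\eqref{eq:cand} has $\dist(\mu,\mu_0)\le3\delta$: for $k\le k_0$ use~\eqref{eq:proto}, and for $k>k_0$ use $2^{1-k}\le\delta$ and $0\le m_k\le1$. Algorithm~\ref{alg:count} returns the size of the candidate that fits the empirical cumulants best. It does not need to know $\gamma$ or $q$.

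\begin{algorithm}[t]
\caption{Label-free counting}\label{alg:count}
\begin{algorithmic}[1]
\Require Amplitudes $a_1,\dots,a_K$ of the first CSI entry; order $D$; $N,\delta,\rho$; $L_{\mathrm{bg}}$
\State Receive the prototype $\mathbf p$ of Eq.~\eqref{eq:proto}, which defines $\cG$
\State Set $U_t=a_t\cos\theta_t$ with independent uniform angles $\theta_t$
\State Set $\hat L(z)=K^{-1}\sum_te^{zU_t}$ and $\hat\Psi=\hat L'/\hat L-L_{\mathrm{bg}}'/L_{\mathrm{bg}}$, as power series
\For{$m=0$ to $N$}
\State $e_m\gets\inf\|\hat\Psi-\tilde\Psi\|_D$ over the functions $\tilde\Psi$ of crowds of size $m$ in $\cG$
\EndFor
\State \Return the smallest minimizer $\hat n$ of $m\mapsto e_m$
\end{algorithmic}
\end{algorithm}

\section{Sample Complexity Analysis}\label{sec:analysis}

\subsection{Assumptions}
\begin{assumption}[Independent scattering]\label{a:model}
The $K$ samples are independent copies of~\eqref{eq:model} for one fixed crowd. The terms $X_1,\dots,X_n,Z$ are independent, each $\mu_j$ is in $\cP$, and $\mathbf h_0$ and $\sigma>0$ are known.
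\end{assumption}
\begin{assumption}[Nonzero reference]\label{a:ref}
The law $\mu_0$ is not the point mass at $0$. The entries are ordered so that $m_2(\mu_0)>0$.
\end{assumption}
\begin{assumption}[Small heterogeneity]\label{a:small}
We have $0\le\rho\le\delta\le\delta_0$ and $\delta>0$, where $\delta_0\in(0,e^{-e}]$ is the constant fixed in Appendix~\ref{app:upper}.
\end{assumption}

The positive constants $c$, $C$, and $\delta_0$ depend only on $(d,\mu_0,\mathbf h_0,\sigma)$. The values of $c$ and $C$ may change between occurrences. Logarithms are natural unless marked. We put $\ell=\log(1/\rho)$, with $\ell=\infty$ and $(\log\ell)/\ell=0$ when $\rho=0$.

\subsection{Sample complexity results}

\begin{theorem}[Achievable error]\label{thm:upper}
Let Assumptions~\ref{a:model} to~\ref{a:small} hold. For all integers $N,D\ge2$ and $K\ge1$, and every crowd in $\cF$, Algorithm~\ref{alg:count} satisfies
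\begin{equation}\label{eq:upper}
\E|\hat n-n|\le N\delta\left[C\left(\frac1D+\frac{\log\ell}{\ell}\right)\right]^D+\frac{(CN)^{D/2}}{\sqrt K}.
\end{equation}
The constant $\delta_0$ is small enough that $C(\log\ell)/\ell\le1/4$.
\end{theorem}

The first term is the bias caused by heterogeneity, and the second is the sampling error. At $D=2$ the bound is that of power calibration, $O(N\delta+N/\sqrt K)$. Each further order costs a factor of about $N$ in samples and divides the bias by roughly $\min\{D,\ell\}$. The next theorem shows that this exchange is forced.

\begin{theorem}[Converse for all estimators]\label{thm:lower}
Let Assumptions~\ref{a:model} and~\ref{a:ref} hold, and let $0\le\rho\le\delta\le1/e$. Let $D\ge2$ be even, and suppose that $K\le(cN/D)^D$. Put
\begin{equation}\label{eq:s}
s=\left\lfloor N\delta\left(\frac{c}{\min\{D,\ell\}}\right)^D\right\rfloor .
\end{equation}
For every estimator based on the full complex samples, there is a crowd in $\cF$ on which $\Pr(|\hat n-n|\ge s/2)\ge1/3$.
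\end{theorem}

Combining the two bounds gives the main result.

\begin{theorem}[Cost of label-free counting]\label{thm:main}
Let Assumptions~\ref{a:model} to~\ref{a:small} hold, and let $N\to\infty$, with $\delta$ and $\rho$ allowed to depend on $N$.
\begin{enumerate}
\item[(a)] If $\min\{N\delta,1/\rho\}\to\infty$, then
\begin{equation}\label{eq:main}
\frac{\log K^\star}{\log N}=(1+o(1))\,\frac{\log(N\delta)}{\log\log\min\{N\delta,1/\rho\}} .
\end{equation}
\item[(b)] If $\rho>0$ is fixed, then $K^\star=N^{\Theta(\log N)}$, with constants that may depend on $\rho$.
\item[(c)] $K^\star\le N^{O(1)}$ if and only if $N\delta=O(1)$.
\item[(d)] If $N\delta\to\infty$ and $\delta^{-2}\le K\le N^b$ for a fixed $b$, then $\mathcal E(K)=\Theta(N\delta)$, with constants that may depend on $b$.
\end{enumerate}
Algorithm~\ref{alg:count} attains all the upper bounds.
\end{theorem}

Within this model, the theorem gives precise forms of two premises of FedAPA. First, a short prototype is enough: $O(\log(1/\delta))$ numbers achieve the same exponent as complete knowledge of the peer. Second, similarity matters: by (d), the best MAE at a polynomial budget is proportional to the mismatch. Part (d) also limits unsupervised adaptation on the test session, which can improve on power calibration only by a constant factor in the worst case.

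Our value of $\delta_0$ is conservative. The last result shows that the same mechanism survives when the powers of two people differ by a factor of four.

\begin{theorem}[Arbitrary people within 6 dB]\label{thm:sixdb}
Let Assumption~\ref{a:model} hold. Replace $\cF$ by the class of all crowds of size at most $N$ with $1/2\le|X_j^{(1)}|\le1$ almost surely for every $j$. Then the law of $|\mathbf h^{(1)}|$ determines $n$, and $K^\star=N^{\Theta(\log N)}$.
\end{theorem}

Theorem~\ref{thm:upper} is proved in Appendix~\ref{app:upper}, Theorem~\ref{thm:lower} in Appendix~\ref{app:lower}, and the other two in Appendix~\ref{app:rates}.

\section{Discussions}\label{sec:discussion}

\subsection{What Labels Can Buy}
Suppose that labeled sessions reveal the site law $\mu$ exactly. If $\rho=0$, then $O(N^2)$ samples count a new crowd, by Theorem~\ref{thm:upper} with reference $\mu$, $D=2$, and $\delta$ arbitrarily small. If $\rho>0$ is fixed and the occupants are new, labels do not remove the difficulty. The possible crowds then include the class $\cF(N,\rho/2,\rho/2)$ around $\mu$, so $N^{\Omega(\log N)}$ samples remain necessary.

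\subsection{Scope of the Model}
The model ignores shadowing and multiple scattering between people. The rates are worst-case and asymptotic for fixed $d$. We report no experiments and make no numerical prediction for the crowds of up to 20 people in~\cite{fedapa}. Parametric knowledge of the responses can lower the cost, as the binomial case shows. When $\rho=0$, several unlabeled sessions with different counts may also help, and our converse does not cover them.

Some bound on $\delta$ is necessary. If $\mu_0$ is supported in the ball of radius $1/2$, then one person with law $\mu_0*\mu_0$ produces the same CSI as two people with law $\mu_0$. We do not determine the largest admissible $\delta$.

\subsection{Computation and Communication Cost}
The server sends a single message of $O(\log^2(1/\delta))$ bits, and the client keeps $D$ running moments. We make no running-time claim for the minimization in Algorithm~\ref{alg:count}. Remark~\ref{rem:linear} gives an explicit rule that is linear in the cumulants and has the same guarantee with $\rho$ replaced by $2\delta$.

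\section{Conclusion}\label{sec:conclusion}
Under independent scattering and small heterogeneity, a site can count its occupants exactly from a short federated prototype and no labels of its own. We have determined the exponent of the number of samples this takes. The cost is polynomial only if the mismatch is $O(1/N)$, and it is quasi-polynomial for any fixed small mismatch. Natural next steps are to allow interaction between people and to let the CSI dimension grow with the crowd.

\appendices

\section{Analysis of the Estimator}\label{app:upper}

\subsection{Notations}
Write $M_0=M_{\mu_0}$ and $u=1/D+(\log\ell)/\ell$. Let $Tf$ be the Taylor polynomial of $f$ at $0$ consisting of the terms of degree less than $D$. The moment series give, for all $z\in\Cx$,
\begin{equation}\label{eq:growth}
|M_\nu|,\ |M_\nu'|\le e^{|z|},\qquad
|M_\nu-M_{\tilde\nu}|,\ |M_\nu'-M_{\tilde\nu}'|\le\dist(\nu,\tilde\nu)\,e^{2|z|}.
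\end{equation}
Suppose that $F$ is entire, $|F(z)|\le Ae^{b|z|}$, and $2bR\le D$. Cauchy's estimate on $|z|=D/b$ bounds its $k$-th coefficient by $Ae^D(b/D)^k$. Summing over $k\ge D$ gives
\begin{equation}\label{eq:tail}
|F-TF|\le2A\,(ebR/D)^D\qquad\text{on }|z|=R .
\end{equation}

\subsection{Reading the winding number from cumulants}

\begin{lemma}[Common zero count]\label{lem:zeros}
There are a circle $\gamma=\{|z|=R\}$ with $R\ge1$, an integer $q\ge1$, and $\delta_0>0$ with the following property. If $\dist(\nu,\mu_0)\le4\delta_0$, then $M_\nu$ has exactly $q$ zeros inside $\gamma$, counted with multiplicity, and $|M_\nu|\ge c$ on $\gamma$ and on $\{|z|\le1/2\}$.
\end{lemma}
\begin{proof}
If $M_0$ had no zero, Hadamard's factorization would give $M_0(z)=e^{az}$. Evenness would force $a=0$, contradicting $m_2(\mu_0)>0$. Choose $\gamma$ to enclose a zero of $M_0$ and to pass through none. Take $\delta_0\le e^{-e}$ with $8\delta_0e^{2R}\le\min_\gamma|M_0|$. By~\eqref{eq:growth}, $|M_\nu-M_0|\le|M_0|/2$ on $\gamma$, and Rouch\'e's theorem applies. For $|z|\le1/2$ we have $|M_\nu-1|\le e^{1/2}-1<2/3$.
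\end{proof}

The Taylor series of $\psi_\nu$ diverges on $\gamma$. The next lemma first multiplies $\psi_\nu$ by a function that almost cancels its poles, and then truncates.

\begin{lemma}[Truncated winding number]\label{lem:winding}
Let $\dist(\mu,\mu_0)$ and $\dist(\tilde\mu,\mu_0)$ be at most $3\delta$. Let $r\ge1$ be an integer with $8rR\le D$, and define
\[
V=(M_\mu M_{\tilde\mu})^r,\qquad
\Lambda(f)=\frac1{2\pi\ii q}\oint_\gamma\frac{T[Vf]}{V}\,dz .
\]
Then $\Lambda$ is linear and $|\Lambda(f)|\le C^D\|f\|_D$. Moreover, there is a number $\beta$ with $|\beta|\le(Cr/D)^D$ such that
\begin{equation}\label{eq:person}
|\Lambda(\psi_\nu)-1-\beta|\le C^D\rho^r+\delta\,(Cr/D)^D
\end{equation}
whenever $\dist(\nu,\mu)\le\rho$ or $\dist(\nu,\tilde\mu)\le\rho$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:zeros}, $|1/V|\le C^r$ on $\gamma$. The absolute values of the coefficients of $V$ sum to at most $e^{2r}$, so $|T[Vf]|\le R^De^{2r}\|f\|_D$ on $\gamma$. Since $r\le D$, the bound on $\Lambda$ follows.

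\emph{Step 1: Split off an entire function.}
By symmetry, assume $\dist(\nu,\mu)\le\rho$, so that $\dist(\nu,\mu_0)\le4\delta$. Put $\Delta=M_\mu-M_\nu$. The identity $M_\mu^r-\Delta^r=M_\nu\sum_{k<r}M_\mu^{r-1-k}\Delta^k$ gives $V\psi_\nu=F+G$, where
\[
F=M_\nu'M_{\tilde\mu}^r\sum_{k=0}^{r-1}M_\mu^{r-1-k}\Delta^k,\qquad
G=M_{\tilde\mu}^r\Delta^r\psi_\nu .
\]
The function $F$ is entire. Since $\oint_\gamma\psi_\nu\,dz=2\pi\ii q$,
\begin{equation}\label{eq:split}
\Lambda(\psi_\nu)-1=\frac1{2\pi\ii q}\oint_\gamma\frac{(TF-F)+(TG-G)}{V}\,dz .
\end{equation}

\emph{Step 2: Bound the part with poles.}
By~\eqref{eq:growth} and Lemma~\ref{lem:zeros}, $|G|\le(C\rho)^r$ on $\gamma$ and on the disc $|z|\le1/2$, where $G$ is holomorphic. Cauchy's estimate on this disc gives $|TG|\le(C\rho)^r\sum_{k<D}(2R)^k$ on $\gamma$. Hence $G$ contributes at most $C^D\rho^r$ to~\eqref{eq:split}.

\emph{Step 3: Bound the entire part.}
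Let $F_0=M_0'M_0^{2r-1}$ and $\beta=\frac1{2\pi\ii q}\oint_\gamma(TF_0-F_0)V^{-1}dz$. This number does not depend on $\nu$. Since $|F_0|\le e^{4r|z|}$, Eq.~\eqref{eq:tail} gives $|\beta|\le(Cr/D)^D$.

The term $k=0$ of $F$ is a product of $2r$ factors, each within $4\delta e^{2|z|}$ of the matching factor of $F_0$. Each of the other terms has modulus at most $\rho e^{4r|z|}$. Thus $|F-F_0|\le9r\delta e^{4r|z|}$. By~\eqref{eq:tail}, $F-F_0$ contributes at most $\delta(Cr/D)^D$ to~\eqref{eq:split}.
\end{proof}

\begin{lemma}[Stability of the count]\label{lem:stable}
For $D\ge2$, any two crowds in $\cG$, with sizes $n,\tilde n$ and functions $\Psi,\tilde\Psi$, satisfy
\[
|n-\tilde n|\le N\delta\,(Cu)^D+C^D\|\Psi-\tilde\Psi\|_D .
\]
\end{lemma}
\begin{proof}
Take $r=1+\lceil D(\log\ell)/\ell\rceil$. Then $r/D\le2u$. Since $\ell\ge e$, we also have $\rho^r\le\rho\,\ell^{-D}\le\delta u^D$.

Suppose first that $u\le u_0$, for a small constant $u_0$. Then Lemma~\ref{lem:winding} applies to the two site laws, and $|\beta|\le1/2$. Summing~\eqref{eq:person} over both crowds gives
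\[
|\Lambda(\Psi-\tilde\Psi)-(1+\beta)(n-\tilde n)|\le2N\delta\,(Cu)^D,
\]
and the claim follows.

Suppose now that $u>u_0$. The coefficient of $z$ in $\psi_\nu$ is $m_2(\nu)$, and for every person this is within $8\delta$ of $m_2(\mu_0)$. Hence $m_2(\mu_0)|n-\tilde n|\le16N\delta+\|\Psi-\tilde\Psi\|_D$. This implies the claim once $C$ is large enough in terms of $u_0$ and $m_2(\mu_0)$.
\end{proof}

\subsection{Sampling error}

\begin{lemma}[Empirical cumulants]\label{lem:emp}
For any crowd of size at most $N$, there is a random variable $\omega\ge0$ with $\E\omega\le K^{-1/2}$ such that $\|\hat\Psi-\Psi\|_D\le(CN)^{D/2}\omega$ whenever $\omega\le1/4$.
\end{lemma}
\begin{proof}
By~\eqref{eq:product} and symmetry, $L(t)\le e^{CNt^2}$ for real $t$, so $\E U^{2k}\le(CNk)^k$. For a small constant $c$, the radius $r_0=c/\sqrt N\le1$ therefore satisfies
\[
\sum_{k\ge1}(\E U^{2k})^{1/2}r_0^k/k!\le1/4 .
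\]
In particular $|L-1|\le1/4$ on $|z|\le r_0$. Put $\omega=\sup_{|z|\le r_0}|\hat L-L|$. The $k$-th empirical moment has standard deviation at most $(\E U^{2k}/K)^{1/2}$, so $\E\omega\le K^{-1/2}$.

If $\omega\le1/4$, both $L$ and $\hat L$ stay within $1/2$ of $1$ on this disc, and $|\log\hat L-\log L|\le2\omega$ there. Since $\hat\Psi-\Psi=(\log\hat L-\log L)'$, Cauchy's estimate gives $\|\hat\Psi-\Psi\|_D\le2\omega\sum_{k=1}^Dkr_0^{-k}\le(CN)^{D/2}\omega$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The true crowd is in $\cG$, so $e_{\hat n}\le\|\hat\Psi-\Psi\|_D$. Apply Lemma~\ref{lem:stable} to the true crowd and to crowds of size $\hat n$ that approach this infimum. The triangle inequality gives
\[
|\hat n-n|\le N\delta(Cu)^D+2C^D\|\hat\Psi-\Psi\|_D .
\]
If $\omega\le1/4$, use Lemma~\ref{lem:emp}. Otherwise use $|\hat n-n|\le N\le4N\omega$. In both cases $|\hat n-n|\le N\delta(Cu)^D+(CN)^{D/2}\omega$, and taking expectations gives~\eqref{eq:upper}. The constant $C$ remains valid when $\delta_0$ is decreased. We decrease it until $C(\log\ell)/\ell\le1/4$ for all $\ell\ge\log(1/\delta_0)$.
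\end{proof}

\begin{remark}[A linear rule]\label{rem:linear}
Suppose that $\mu_0$ is known and $2\delta\le\delta_0$. Every person is within $2\delta$ of $\mu_0$. Apply Lemma~\ref{lem:winding} with $\mu=\tilde\mu=\mu_0$, with both $\delta$ and $\rho$ replaced by $2\delta$, and with $r$ chosen as in Lemma~\ref{lem:stable}. If the resulting $u$ is at most $u_0$, then~\eqref{eq:person} and Lemma~\ref{lem:emp} show that the real number $\Lambda(\hat\Psi)/(1+\beta)$, clipped to $[0,N]$, obeys~\eqref{eq:upper} with $\ell=\log(1/(2\delta))$. The server can compute the $D$ weights of this rule in advance.
\end{remark}

\section{Proof of the Converse}\label{app:lower}

\subsection{Notations}
By phase invariance, the real span of the support of $\mu_0$ is a complex subspace. We construct all laws on this subspace. The orthogonal component of $\mathbf h$ is then independent of the rest and carries no information about the crowd. We may therefore assume that $\mu_0$ has nonsingular covariance on $\Cx^d=\R^p$, where $p=2d$. Throughout this appendix, ``invariant'' means invariant under phase rotations.

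Put $\cM_\nu(w)=\int e^{w\cdot x}d\nu(x)$, with the bilinear dot product on $\Cx^p$. Let $\cA$ be the algebra of real invariant power series in $w\in\R^p$, modulo terms of degree greater than $D$. We represent its elements by polynomials of degree at most $D$. Let $\|\cdot\|$ be the sum of the absolute values of the coefficients, which is submultiplicative. Let $\cA_0$ be the subspace with zero constant term. Its dimension $J$ is at most $\binom{D+p}{p}\le C^D$.

For $\nu\in\cP$ we have $|\cM_\nu-1|\le1/2$ on the polydisc $\max_i|w_i|\le1/(3p)$. Cauchy's estimates on this polydisc give, for $\nu,\tilde\nu\in\cP$, $1\le r\le D$, and $0\le t\le1$,
\begin{equation}\label{eq:norms}
\|\log\cM_\nu\|\le C^D,\qquad
\|(\cM_\nu/\cM_{\tilde\nu})^r\|\le C^D,\qquad
\|(\cM_\nu^{1+t}-\cM_\nu)/\cM_{\tilde\nu}\|\le C^Dt .
\end{equation}

\emph{Perturbed laws.}
Let $\lambda$ be the uniform law on the unit ball. For a bounded real invariant function $g$, put $\mathcal Lg(w)=\int e^{w\cdot x}g\,d\lambda$. Define
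\[
\bar\mu=(1-\tfrac\delta4)\mu_0+\tfrac\delta4\lambda,\qquad
\mu_g=\Bigl(1-\int g\,d\lambda\Bigr)\bar\mu+g\lambda,
\]
and write $\bar\cM=\cM_{\bar\mu}$. If $\|g\|_\infty\le\delta/8$, then $\mu_g\ge\frac78\bar\mu-\frac\delta8\lambda\ge\mu_0/2$. As $\mu_g$ has mass one, it lies in $\cP$. On the unit ball, $W_1(\nu,\tilde\nu)$ is at most the mass of $|\nu-\tilde\nu|$. Hence
\begin{equation}\label{eq:close}
W_1(\bar\mu,\mu_0)\le\delta/2,\qquad W_1(\mu_g,\bar\mu)\le2\|g\|_\infty .
\end{equation}
Also $\cM_{\mu_g}=\bar\cM\,(1+H_g)$, where $H_g=\mathcal Lg/\bar\cM-\int g\,d\lambda\in\cA_0$ is linear in $g$.

\emph{Cutoff functions.}
Fix a smooth radial probability density $\chi$ supported in the unit ball, and let $\chi_\epsilon$ be its rescaling to radius $\epsilon$. For an integer $a\ge1$, put $\varphi_a=\chi_{1/2}*\chi_{1/(2a)}^{*a}$. This is the density of a law in $\cP$, whose generating function we call $\Phi_a$. Placing each derivative on a different narrow factor gives $\|\partial^\alpha\varphi_a\|_\infty\le C(Ca)^{|\alpha|}$ for $|\alpha|\le a$.

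Let $P$ be a real invariant polynomial of degree at most $k$, where $k\le a$. Then $P(-\partial)\varphi_a$ is invariant, and integration by parts shows that its Laplace transform is $P\Phi_a$. So there is an invariant $g$ with
\begin{equation}\label{eq:bump}
\mathcal Lg=P\Phi_a,\qquad \|g\|_\infty\le C\|P\|(Ca)^k .
\end{equation}

\subsection{Two crowds with the same cumulants}

\begin{lemma}[Exact cumulant matching]\label{lem:match}
Let $D\ge2$ be even, and let $s\ge1$ be given by~\eqref{eq:s} with $c$ small enough. Put $n=\lfloor N/2\rfloor$. Then $\cF$ contains crowds $(\mu_j)_{j\le n}$ and $(\tilde\mu_j)_{j\le n+s}$, all of whose laws dominate $\mu_0/2$, such that
\begin{equation}\label{eq:match}
\sum_{j\le n}\log\cM_{\mu_j}=\sum_{j\le n+s}\log\cM_{\tilde\mu_j}\qquad\text{in }\cA .
\end{equation}
\end{lemma}
\begin{proof}
Since $1\le s\le c^2N$, we have $n\ge N/3$ and $s\le n$. In particular $n+s\le N$.

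\emph{Step 1: The case $D\le\ell$, using identical people.}
Put $t=s/n$ and $P=(\bar\cM^{1+t}-\bar\cM)/\Phi_D\in\cA_0$. Take $g$ from~\eqref{eq:bump} with $a=D$. Then $\int g\,d\lambda=P(0)=0$, and by~\eqref{eq:norms},
\[
\|g\|_\infty\le(CD)^Dt\le3\delta(Cc)^D\le\delta/8 .
\]
In $\cA$ we have $\cM_{\mu_g}=\bar\cM+P\Phi_D=\bar\cM^{1+t}$. So $n$ people with law $\mu_g$ and $n+s$ people with law $\bar\mu$ satisfy~\eqref{eq:match}. By~\eqref{eq:close}, both crowds lie in $\cF(N,\delta,0)$.

For the remaining steps, assume $D>\ell\ge1$. Put $\tau=\rho/8$ and
\[
\cS=\{\log(1+H_g):\ g\text{ invariant},\ \|g\|_\infty\le\tau\}\subset\cA_0 .
\]
This is a set of changes that one person can make to the cumulants. It is bounded by~\eqref{eq:norms}. We will write $s\log\bar\cM$ as a signed sum of at most $n$ of its elements.

\emph{Step 2: Extract products from the logarithm.}
Let $\Theta$ be a linear functional on $\cA_0$ with $|\Theta|\le1$ on $\cS$, and extend it to $\cA$ by $\Theta(1)=0$. If $\|g\|_\infty\le\tau$, then
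\[
t\longmapsto\Theta\bigl(\log(1+tH_g)\bigr)=\sum_{k=1}^D\frac{(-1)^{k-1}}{k}\,\Theta(H_g^k)\,t^k
\]
is a polynomial of degree at most $D$ that is bounded by $1$ on $[-1,1]$. By Bernstein's ellipse inequality, such a polynomial is bounded by $(1+\sqrt2)^D$ on the unit disc, and so are its coefficients. Hence $|\Theta(H_g^k)|\le C^D$ for $0\le k\le D$.

Since $\mathcal Lg/\bar\cM=H_g+\int g\,d\lambda$ and $|\int g\,d\lambda|\le1$, the binomial theorem gives $|\Theta((\mathcal Lg/\bar\cM)^r)|\le C^D$ for $1\le r\le D$. By polarization, the norm of a symmetric $r$-linear form is at most $r^r/r!\le e^r$ times the norm of its diagonal. Therefore, for all bounded invariant $g_1,\dots,g_r$,
\begin{equation}\label{eq:polar}
\Bigl|\Theta\Bigl(\prod_{i=1}^r\frac{\mathcal Lg_i}{\bar\cM}\Bigr)\Bigr|\le C^D\tau^{-r}\prod_{i=1}^r\|g_i\|_\infty .
\end{equation}

\emph{Step 3: Bound every such functional.}
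We claim that
\begin{equation}\label{eq:dual}
|\Theta(f)|\le(C\ell)^D\|f\|\qquad\text{for all }f\in\cA .
\end{equation}
Take $a=2\lceil\ell\rceil\le4\ell$ and $r=\lceil D/a\rceil\le D$. Then $\ell r\le D/2+\ell\le2D$, so $\tau^{-r}=8^re^{\ell r}\le C^D$.

Identify $w\in\R^p$ with $\zeta\in\Cx^d$. The quadratics $\re(\zeta_k\bar\zeta_l)$ and $\im(\zeta_k\bar\zeta_l)$ are invariant and have norm at most $2$. Let $Q$ be a product of at most $D/2$ of them, possibly empty. Since $a$ is even and $ra\ge D$, we can split $Q$ into $r$ such products, each of degree at most $a$. Applying~\eqref{eq:bump} to each factor and then~\eqref{eq:polar} gives
\begin{equation}\label{eq:mono}
|\Theta(Q\,(\Phi_a/\bar\cM)^r)|\le(C\ell)^D .
\end{equation}

Every $f_1\in\cA$ is a real combination of such products $Q$, with total absolute weight at most $2^{D/2}\|f_1\|$. To see this, rewrite $f_1$ in the variables $\zeta,\bar\zeta$, which does not increase the coefficient norm. By invariance, only monomials with equally many factors from $\zeta$ and from $\bar\zeta$ occur. Pair these factors, expand each $\zeta_k\bar\zeta_l$ into real and imaginary parts, and take the real part of the result.

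Apply this decomposition to $f_1=f\,(\bar\cM/\Phi_a)^r$, whose norm is at most $C^D\|f\|$ by~\eqref{eq:norms}. Multiplying by $(\Phi_a/\bar\cM)^r$ and using~\eqref{eq:mono} proves~\eqref{eq:dual}.

\emph{Step 4: Use a whole number of people.}
The set $\cS$ spans $\cA_0$. Otherwise, large multiples of a nonzero functional that vanishes on $\cS$ would violate~\eqref{eq:dual}. Choose $v_i=\log(1+H_{g_i})\in\cS$, $1\le i\le J$, whose determinant has absolute value at least half the supremum over all $J$-tuples in $\cS$. By Cramer's rule, the coordinate functionals of this basis are bounded by $2$ on $\cS$. We use these coordinates to identify $\cA_0$ with $\R^J$. By~\eqref{eq:dual} and~\eqref{eq:norms}, the target $y=s\log\bar\cM$ has $\|y\|_\infty\le s(C\ell)^D$.

For $t\in\R^J$, define
\[
\Gamma(t)=\sum_{i=1}^J\Bigl[\lfloor t_i\rfloor v_i+\log\bigl(1+(t_i-\lfloor t_i\rfloor)H_{g_i}\bigr)\Bigr].
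\]
This map is continuous, because the $i$-th logarithm runs from $0$ to $v_i$ on each unit interval. Each logarithm lies in $\cS$, so $\|\Gamma(t)-t\|_\infty\le3J$. Thus $t\mapsto y+t-\Gamma(t)$ maps the cube of radius $3J$ around $y$ into itself. By Brouwer's theorem it has a fixed point, at which $\Gamma(t)=y$. So $y$ is a signed sum of elements of $\cS$, and the number of terms is at most
\[
J(\|y\|_\infty+3J+2)\le s(C\ell)^D\le N(Cc)^D\le n .
\]

For each positive term $\log(1+H_g)$, put a person with law $\mu_g$ into the first crowd. For each negative term, put such a person into the second crowd. Fill the crowds to sizes $n$ and $n+s$ with people of law $\bar\mu$. The two sides of~\eqref{eq:match} then differ by $y-s\log\bar\cM=0$. By~\eqref{eq:close}, both crowds lie in $\cF$, with site law $\bar\mu$.
\end{proof}

\subsection{From matched cumulants to indistinguishability}

\begin{lemma}[Hellinger bound]\label{lem:hell}
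If $N\ge C$ and $D\le\log N$, then the densities $f,\tilde f$ of one sample under the two crowds of Lemma~\ref{lem:match} satisfy
\[
\int\bigl(f^{1/2}-\tilde f^{1/2}\bigr)^2\le(CD/N)^D .
\]
\end{lemma}
\begin{proof}
\emph{Step 1: Standardize.}
Under both crowds, $\mathbf h-\mathbf h_0$ has mean zero and the same covariance $\Sigma$, with $cNI\preceq\Sigma\preceq CNI$. The Hellinger distance is unchanged by an invertible affine map, so let $f,\tilde f$ be the densities of $W=\Sigma^{-1/2}(\mathbf h-\mathbf h_0)$. For complex $w$ with $|w|\le c\sqrt N$, write
\[
\cM(w):=\E e^{w\cdot W}=\exp\bigl(\tfrac12w\cdot w+E(w)\bigr)
\]
under the first crowd, and define $\tilde E$ likewise under the second. Here $E$ is the sum over people of $\log\cM_{\mu_j}(\Sigma^{-1/2}w)$ minus its quadratic part. It is holomorphic, even, and bounded by $CN$, and it vanishes to order $4$ at the origin. By~\eqref{eq:match} and evenness, $E-\tilde E$ vanishes to order $D+2$. The Schwarz lemma along complex lines gives
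\begin{equation}\label{eq:schwarz}
|E|,\ |\tilde E|\le C|w|^4/N,\qquad |E-\tilde E|\le CN\bigl(C|w|/\sqrt N\bigr)^{D+2}.
\end{equation}

\emph{Step 2: Bound the tilted characteristic function.}
Let $J_0$ be the Bessel function, which satisfies $|J_0(t)|\le1-c\min\{t^2,1\}$ for real $t$. By phase invariance, $\cM_{\mu_0}(\ii v)=\E J_0(|\langle v,X\rangle|)$ for $v\in\R^p$, where $X\sim\mu_0$ and $\langle\cdot,\cdot\rangle$ is the Hermitian product on $\Cx^d$. Since $|X|\le1$ and the covariance is nonsingular,
\[
|\cM_{\mu_0}(\ii v)|\le1-c\min\{|v|^2,1\}.
\]

Put $b=N^{1/5}$ and fix $x\in\R^p$ with $|x|\le b$. Tilt the joint law by $e^{x\cdot W}/\cM(x)$. The summands remain independent, and the noise remains Gaussian with the same covariance. Since $|\Sigma^{-1/2}x|\le CN^{-3/10}$, each tilted response law dominates $\mu_0/4$. Its characteristic function at $v$ therefore has modulus at most $\frac34+\frac14|\cM_{\mu_0}(\ii v)|$. Multiplying over at least $N/3$ people and the noise gives, for $y\in\R^p$,
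\[
\frac{|\cM(x+\ii y)|}{\cM(x)}\le\exp\bigl(-c\min\{|y|^2,N\}-c|y|^2/N\bigr).
\]
The integral of the right side over $|y|>b$ is at most $Ce^{-cb^2}$.

\emph{Step 3: Invert.}
Fourier inversion of the tilted density at the point $x$ gives
\[
e^{|x|^2}f(x)=(2\pi)^{-p}\int\cM(x+\ii y)\,e^{-\ii x\cdot y}\,dy .
\]
Let $\phi$ be the standard Gaussian density on $\R^p$. For $|y|\le b$, the integrand equals $\exp(|x|^2/2-|y|^2/2+E(x+\ii y))$, and $|E(x+\ii y)|\le CN^{-1/5}$ by~\eqref{eq:schwarz}. In particular $\cM(x)\le Ce^{|x|^2/2}$. With Step 2, we obtain uniformly for $|x|\le b$
\[
\frac{f(x)}{\phi(x)}=\int_{|y|\le b}e^{E(x+\ii y)}\phi(y)\,dy+O(e^{-cb^2}).
\]
The same formula holds for $\tilde f$ with $\tilde E$. For large $N$ it shows that $f\ge\phi/2$ on $|x|\le b$.

\emph{Step 4: Integrate.}
Subtract the two formulas and use $|e^E-e^{\tilde E}|\le C|E-\tilde E|$, the Cauchy--Schwarz inequality, and~\eqref{eq:schwarz}. With $Y$ a standard Gaussian vector in $\R^{2p}$,
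\[
\int_{|x|\le b}\frac{(f-\tilde f)^2}{f}\le CN^2(C/N)^{D+2}\,\E|Y|^{2D+4}+Ce^{-cb^2}\le(CD/N)^D+Ce^{-cb^2}.
\]
The last step uses $\E|Y|^{2D+4}\le(CD)^{D+2}$ and $D^2\le4^D$. Chernoff's bound in each coordinate, with~\eqref{eq:schwarz}, gives $\Pr(|W|>b)\le Ce^{-cb^2}$ under both crowds. Now bound $(f^{1/2}-\tilde f^{1/2})^2$ by $(f-\tilde f)^2/f$ inside the ball and by $f+\tilde f$ outside it. For large $N$ we have $e^{-cb^2}\le N^{-\log N}\le N^{-D}$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
There is nothing to prove if $s=0$. If $s\ge1$, then $Nc^D\ge1$. For small $c$ this forces $D\le\log N$ and $N\ge c^{-2}$, so Lemmas~\ref{lem:match} and~\ref{lem:hell} apply. The constants in Lemma~\ref{lem:hell} do not depend on this choice of $c$.

Squared Hellinger distance is subadditive over independent samples, and total variation distance is at most Hellinger distance. For $K\le(cN/D)^D$, the two laws of the $K$ samples are therefore within total variation distance $(Cc)^{D/2}\le1/3$. The events $\{|\hat n-n|<s/2\}$ and $\{|\hat n-(n+s)|<s/2\}$ are disjoint. Their probabilities under the respective crowds thus sum to at most $4/3$, so one of them is at most $2/3$.
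\end{proof}

\section{Proofs of the Sample Complexity Rates}\label{app:rates}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use two consequences of Theorems~\ref{thm:upper} and~\ref{thm:lower}. The first holds because $\hat n$ is an integer, so that $\Pr(\hat n\ne n)\le\E|\hat n-n|$:
\begin{align}
N\delta\,(Cu)^D\le\tfrac18\quad&\Longrightarrow\quad K^\star\le\lceil64(CN)^D\rceil,\label{eq:U}\\
N\delta\,(c/\min\{D,\ell\})^D\ge1,\ D\text{ even}\quad&\Longrightarrow\quad K^\star>(cN/D)^D.\label{eq:Lo}
\end{align}

(a) Put $A=\log(N\delta)$ and $B=\log\min\{A,\ell\}$. Then $B\to\infty$, and the claimed exponent is $A/B\ge A/\log A\to\infty$. Fix $\epsilon\in(0,1/2)$, and let $D$ be an even integer within $2$ of $(1\pm\epsilon)A/B$. Eventually $A/(3\log A)\le D\le A\le\log N$. Hence both $\log\min\{D,\ell\}$ and $\log(1/u)$ equal $(1+o(1))B$.

With the plus sign, $N\delta(Cu)^D=e^{-(\epsilon+o(1))A}$, and~\eqref{eq:U} gives $K^\star\le N^{(1+\epsilon+o(1))A/B}$. With the minus sign, the left side of the hypothesis of~\eqref{eq:Lo} is $e^{(\epsilon+o(1))A}$, which gives $K^\star\ge N^{(1-\epsilon-o(1))A/B}$. Let $\epsilon\to0$.

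(b) For $D\ge4C$ we have $Cu\le1/2$, so~\eqref{eq:U} applies with $D=\lceil\log_2(8N)\rceil$ when $N$ is large. Since $\delta\ge\rho$ and $\ell$ is fixed, \eqref{eq:Lo} applies with an even $D$ of order $\log N$.

(c) If $N\delta$ is bounded, then~\eqref{eq:U} applies with a large constant $D$. If $N\delta\to\infty$ along a subsequence, then for every fixed even $D$, \eqref{eq:Lo} eventually applies along it.

(d) For the upper bound, take $D=2$ in~\eqref{eq:upper}. For the lower bound, fix an even $D\ge b+1$. Then $K\le(cN/D)^D$ for large $N$, and Theorem~\ref{thm:lower} gives $\mathcal E(K)\ge\lfloor N\delta(c/D)^D\rfloor/6$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sixdb}]
\emph{Step 1: A common zero-free circle.}
Let $\nu$ be an admissible response law and let $A=|X^{(1)}|\in[1/2,1]$. Then $M_\nu(z)=\E I_0(Az)$, where $I_0$ is the modified Bessel function. We use the classical facts
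\[
I_0(z)=\prod_{k\ge1}\Bigl(1+\frac{z^2}{j_{0,k}^2}\Bigr),\qquad
\sum_{k\ge1}j_{0,k}^{-2}=\frac14,\qquad
j_{0,1}=2.4048\ldots,\quad j_{0,2}=5.5200\ldots,
\]
where $j_{0,k}$ are the positive zeros of $J_0$ in increasing order. Put $t_k=25/(4j_{0,k}^2)$. Then $t_1>1.08$, $t_k<0.206$ for $k\ge2$, and $\sum_{k\ge2}t_k<0.483$.

Fix $z$ on $\gamma=\{|z|=5\}$, and put $\eta=(z/5)^2$. As $A$ runs over $[1/2,1]$, the $k$-th factor of $I_0(Az)$ moves along the segment from $1+t_k\eta$ to $1+4t_k\eta$, which avoids $0$. Its argument sweeps the angle $|\operatorname{Arg}[(1+4t_k\eta)/(1+t_k\eta)]|$. As $\eta$ runs over the unit circle, this ratio traces the circle whose diameter has the positive endpoints $(1\pm4t_k)/(1\pm t_k)$. The angle is therefore at most $h(t_k)$, where
\[
h(t)=\arcsin\frac{3t}{|1-4t^2|}.
\]
The function $h$ decreases on $(1,\infty)$, so $h(t_1)<1.09$. It is convex on $[0,1/4)$, with $h(0)=0$ and $h(0.206)<0.84$, so $h(t_k)\le4.1t_k$ for $k\ge2$. The total angle is less than $1.09+4.1\cdot0.483<3.08<\pi$.

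For each $z\in\gamma$, the values $I_0(Az)$ thus lie in a sector of opening $3.08$. By compactness, their moduli are bounded below uniformly in $z$ and $A$. Hence $|M_\nu|\ge c$ on $\gamma$ for every admissible $\nu$. The admissible laws form a convex set, so by homotopy each $M_\nu$ has as many zeros inside $\gamma$ as $I_0$, namely two. Formula~\eqref{eq:winding} with $q=2$ proves identifiability.

\emph{Step 2: Upper bound.}
We also have $M_\nu\ge1$ on $[0,5]$ and $|M_\nu|\ge1/3$ on $|z|\le1/2$. Since $|M_\nu'|\le e^{|z|}$, all $\psi_\nu$ are holomorphic and uniformly bounded on one connected open neighborhood $\Omega$ of $\{|z|\le1/2\}\cup[0,5]\cup\gamma$. Hadamard's three-circles theorem, applied along finitely many chains of discs, gives $\vartheta\in(0,1)$ such that every bounded holomorphic $F$ on $\Omega$ satisfies
\[
\sup_\gamma|F|\le\bigl(\sup_\Omega|F|\bigr)^{1-\vartheta}\bigl(\sup_{|z|\le1/4}|F|\bigr)^{\vartheta}.
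\]
For two admissible crowds, take $F=\Psi-\tilde\Psi$. Then $|F|\le CN$ on $\Omega$, and Cauchy's estimate gives $|F|\le\|F\|_D+CN2^{-D}$ on $|z|\le1/4$. By~\eqref{eq:winding},
\[
|n-\tilde n|\le CN\bigl(\|F\|_D+2^{-D}\bigr)^\vartheta .
\]
So there is a constant $C_1$ such that, for $D=\lceil C_1\log_2N\rceil$, the inequality $n\ne\tilde n$ implies $\|F\|_D\ge N^{-C_1}$. Run Algorithm~\ref{alg:count} with the present class in place of $\cG$. It is exact whenever $\|\hat\Psi-\Psi\|_D<N^{-C_1}/2$. By Lemma~\ref{lem:emp} and Markov's inequality, this has probability at least $3/4$ for some $K=N^{O(\log N)}$.

\emph{Step 3: Lower bound.}
Repeat Appendix~\ref{app:lower} with $\delta=\rho=1/e$, taking both $\mu_0$ and $\lambda$ to be uniform on $\mathcal X=\{|x|\le1,\ |x^{(1)}|\ge1/2\}$. Define $\varphi_a$ as the convolution of $\chi_{1/(8a)}^{*a}$ with the uniform density on $\{|x|\le7/8,\ |x^{(1)}|\ge5/8\}$. This density is invariant, is supported in $\mathcal X$, and obeys the same derivative bounds. Hence~\eqref{eq:bump} holds, and the rest of the proof is unchanged. All constructed laws are supported in $\mathcal X$, so the two crowds are admissible. Here $\ell=1$, and $s\ge1$ for an even $D$ of order $\log N$. Therefore $K^\star>(cN/D)^D=N^{\Omega(\log N)}$.
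\end{proof}

\end{document}
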